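# Alternating algorithms for inclusions and pseudocontractions with no common solution: a sharp threshold and an obstruction for memoryless finite steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the algorithm of Yao, Agarwal and Liou does when the inclusion and the fixed point problem have no common solution. The mappings act on a whole Hilbert space, and the maximal monotone operator has bounded domain. For $k$-strict pseudocontractions we find the exact value of $k$ up to which the algorithm converges for all admissible data. Above it, suitable data in $\ell^2$ make the algorithm diverge from every starting point.

Our main theorem concerns replacements for the Ishikawa step. Consider any fixed coordinate-free rule that starts from the forward-backward point alone, evaluates the mapping finitely often, and does not stall on contractions. For every such rule and every $L>1$, there is a finite-dimensional problem with an $L$-Lipschitzian pseudocontraction whose two solution sets are arbitrarily close, but whose iterates travel forever around a circle of radius one. This happens from all starting points outside a thin tube.

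**MSC:** 47H05; 47H09; 47J25; 65J15

**Keywords:** quasi-variational inclusions; pseudocontractions; inconsistent problems; Ishikawa iteration; divergence

## 1 Introduction

Let $H$ be a real Hilbert space. Let $A:H\to H$ be $\alpha$-inverse strongly monotone, $B:H\to2^H$ maximal monotone, and $T:H\to H$ an $L$-Lipschitzian pseudocontraction. We are concerned with the pair of problems

$$0\in Au+Bu,\qquad Tu=u, \tag{1.1}$$

whose set of common solutions is denoted by $\Gamma$. Two cases are familiar. In both, $\delta_C$ is the indicator function of a closed convex set $C$.

(1) If $A=0$, $B=\partial\delta_C$ and $T=P_D$, then (1.1) asks for a point of $C\cap D$.

(2) If $B=\partial\delta_C$, then (1.1) asks for a fixed point of $T$ that solves a variational inequality on $C$.

A standard approach is to alternate a forward-backward step with a step for $T$, as Takahashi *et al.* [1] did for nonexpansive $T$. For a pseudocontraction one uses the step of Ishikawa [2],

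$$R_Tz=\nu z+(1-\nu)T\big((1-\zeta)z+\zeta Tz\big). \tag{1.2}$$

Yao, Agarwal and Liou [3] studied the resulting scheme

$$\begin{cases}z_n=J_\lambda^B(I-\lambda A)x_n,\\ y_n=R_Tz_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_nf(x_n)+(I-\beta_nF)y_n\big).\end{cases} \tag{1.3}$$

Here $F$ is Lipschitzian and $\varsigma$-strongly monotone, and $f$ is a $\rho$-contraction. We state their theorem on the whole space, with the bound on $\rho$ that its proof uses.

**Theorem 1.1** ([3]) *Let $L>1$ and $\rho<\varsigma/2$. Assume that*

*(C1) $\alpha_n\in[a,b]\subset(0,1)$;*

*(C2) $\beta_n\in(0,1]$, $\beta_n\to0$ and $\sum\beta_n=\infty$;*

*(C3) $0<\lambda<2\alpha$ and $0<1-\nu\le\zeta<1/(\sqrt{1+L^2}+1)$.*

*If $\Gamma\ne\emptyset$, then $\{x_n\}$ converges strongly to the point $u=P_\Gamma(I-F+f)u$.*

The system (1.1) is overdetermined, so an arbitrarily small error in the data can make $\Gamma$ empty. For nonexpansive steps this is well understood. Alternating projections then approach a best approximation pair, if one exists [4], and there is a corresponding theory for resolvents [5]. Relaxations of inconsistent problems are treated in [6]. In particular, if $T$ is nonexpansive and $\operatorname{dom}B$ is bounded, then (1.3) converges whether or not $\Gamma$ is empty. Does this remain true for pseudocontractions? If not, would a better step than (1.2) make it true?

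The closest results known to us concern a single step of a method with fixed coefficients. Dahlquist and Jeltsch [7] gave a matrix criterion for a Runge-Kutta step to be nonexpansive; see also [8]. Sanz-Serna and Zygalakis [9] showed that Runge's method can expand distances, and Gorbunov *et al.* [10] did so for the extragradient method. Expansion alone does not prevent convergence, as Theorem 1.1 itself shows. In a stochastic setting, Yoon and Loizou [11] recently showed that the same-sample extragradient method can diverge.

The purpose of this paper is to answer both questions, with $\operatorname{dom}B$ bounded.

- Theorem 3.1 and Corollary 3.2 give a number $k_*(\nu,\zeta)$ such that (1.2)–(1.3) converges for all admissible data with $k$-strictly pseudocontractive $T$ exactly when $k\le k_*$. The data include the constant $\alpha>\lambda/2$. Above $k_*$, in even or infinite dimension, the scheme can reproduce a relaxation of any Lipschitzian self-mapping of a ball.
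- Theorem 3.4, the main result, shows that no *finite rule* can take the place of (1.2), for any $L>1$ and any $\lambda<2\alpha$. A finite rule is a fixed coordinate-free procedure that starts from $z_n$ alone, evaluates $T$ finitely often, and does not stall on contractions. It may use line searches and inner loops. The oscillation has radius about one, however small the inconsistency is.

We close by showing that the obstruction disappears if the step may use $x_n$ as well as $z_n$.

## 2 Notations and lemmas

Recall that $T$ is *$k$-strictly pseudocontractive*, for $0\le k<1$, if $G=I-T$ satisfies

$$2\langle Gx-Gy,x-y\rangle\ge(1-k)\|Gx-Gy\|^2\quad\text{for all }x,y. \tag{2.1}$$

Equivalently, $kI+(1-k)T$ is nonexpansive. The mapping $T$ is *pseudocontractive* if $G$ is monotone.

Given $\lambda>0$, we call $(A,B,F,f)$ *admissible* if:

- $A$ is $\alpha$-inverse strongly monotone for some $\alpha>\lambda/2$;
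- $B$ is maximal monotone with bounded domain;
- $F$ is Lipschitzian and $\varsigma$-strongly monotone, and $f$ is a $\rho$-contraction with $\rho<\varsigma$.

In all our counterexamples $f$ can be taken constant. We write $N=J_\lambda^B(I-\lambda A)$, and $P$ denotes the projection onto the closed unit ball $\mathbb B$ of the space at hand. Complex Hilbert spaces are regarded as real ones.

The following facts can be found in [12]. The mapping $N$ is $\theta$-averaged with $\theta=2\alpha/(4\alpha-\lambda)$, and its range lies in $\operatorname{dom}B$. A nonexpansive mapping of $H$ with bounded range has a fixed point. If $S:H\to H$ is a continuous pseudocontraction, then $I-S$ is maximal monotone. Hence $\operatorname{Fix}(S)$ is closed and convex, and $I-S$ is demiclosed at zero.

**Lemma 2.1** (cf. [13]) *If real sequences satisfy $u_{n+1}\le(1-g_n)u_n+g_nw_n$, with $g_n\in[0,1]$ and $\sum g_n=\infty$, then $\limsup u_n\le\limsup w_n$.*

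Indeed, if $w>\limsup w_n$, then eventually $(u_{n+1}-w)^+\le(1-g_n)(u_n-w)^+$.

**Lemma 2.2** ([14]) *The unit ball of $\ell^2$ has a Lipschitzian self-mapping $\Phi$ with $\inf_x\|x-\Phi x\|>0$.*

**Lemma 2.3** *There is a nonexpansive mapping $\phi:\ell^2\to\ell^2$ with $\|\phi(x)\|=1$ whose values at distinct points are linearly independent.*

*Proof* The kernel $e^{-\|x-y\|^2/2}$ is strictly positive definite, because any finite set lies in a Euclidean space and the Gaussian has a positive Fourier transform. Take Schoenberg's embedding [15], for which $\langle\phi(x),\phi(y)\rangle=e^{-\|x-y\|^2/2}$. Then $\|\phi(x)-\phi(y)\|^2=2-2e^{-\|x-y\|^2/2}\le\|x-y\|^2$. The range is separable, so it may be placed in $\ell^2$. □

The next lemma is the familiar logarithmic cut-off; compare [16].

**Lemma 2.4** *For $\eta,\ell>0$, let $\psi(r)$ equal $1$ for $r\le\ell$, equal $1-\eta\log(r/\ell)$ for $\ell\le r\le\ell e^{1/\eta}$, and equal $0$ afterwards. Let $S$ be a bounded linear operator and put $\Theta x=\psi(\|x\|)Sx$. For all $x,y$ there is $\vartheta\in[0,1]$ with*

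$$\|\Theta x-\Theta y-\vartheta S(x-y)\|\le\eta\|S\|\,\|x-y\|.$$

*Proof* Assume $\|y\|\le\|x\|$ and take $\vartheta=\psi(\|x\|)$. The vector on the left is $(\psi(\|x\|)-\psi(\|y\|))Sy$. For $0<r\le r'$ we have $r|\psi(r')-\psi(r)|\le\eta r\log(r'/r)\le\eta(r'-r)$. □

The last lemma is in essence the convergence argument of [3] and [17]. We include a short proof.

**Lemma 2.5** *Let $\Omega$ be nonempty, closed and convex. Suppose that $W:H\to H$ satisfies $\|Wx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\Omega$. Suppose also that $v_n\rightharpoonup v$ and $v_n-Wv_n\to0$ imply $v\in\Omega$. Let $F$ and $f$ be as above, and assume (C1) and (C2). Then the last line of (1.3), with $y_n=Wx_n$, generates a sequence converging strongly to $u=P_\Omega(I-F+f)u$.*

*Proof* The point $u$ exists and is unique, since $F-f$ is Lipschitzian and strongly monotone with constant $\gamma=\varsigma-\rho$. Put

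$$e_n=\|x_n-u\|,\quad r_n=\|x_n-y_n\|,\quad s_n=(1-\alpha_n)\beta_n,\quad\delta_n=\langle(f-F)u,x_n-u\rangle.$$

We have $x_{n+1}=v_n+s_nd_n$, where $v_n=\alpha_nx_n+(1-\alpha_n)y_n$ and $d_n=f(x_n)-Fy_n$. With $2c=a(1-b)$ and a constant $K$,

$$\|v_n-u\|^2\le e_n^2-2cr_n^2,\qquad\|d_n\|\le K(1+e_n),$$
$$\langle d_n,v_n-u\rangle\le\delta_n-\gamma e_n^2+K(1+e_n)r_n.$$

Expand $\|v_n-u+s_nd_n\|^2$ and apply Young's inequality. Since $s_n\to0$, for large $n$ we get

$$e_{n+1}^2\le(1-\gamma s_n)e_n^2+s_nw_n,\qquad w_n=2\delta_n+K's_n-cr_n^2/s_n.$$

As $2\delta_n\le\gamma e_n^2/2+K''$, the sequence $\{e_n\}$ is bounded.

Suppose that $w_n\ge\varepsilon>0$ along a subsequence. Then $r_n\to0$ along it, so its weak cluster points lie in $\Omega$. Hence $\limsup\delta_n\le0$ along it, which is a contradiction. Thus $\limsup w_n\le0$, and Lemma 2.1 applies. □

## 3 Main results

We begin with the step (1.2). Let $\nu,\zeta\in(0,1)$ and $\mu=1-\nu$, and put

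$$\pi(k)=(\nu-k)(1-\mu\zeta-k)-\zeta\nu^2.$$

Since $\pi(0)=\nu(1-\zeta)>0>\pi(\nu)$, this polynomial has exactly one root $k_*$ in $(0,\nu)$.

**Theorem 3.1** *Let $R_T$ be given by (1.2), and let $\lambda>0$, $L>1$ and $0\le k<1$.*

*(i) Suppose $k\le k_*$. Let $T$ be $k$-strictly pseudocontractive, let $(A,B,F,f)$ be admissible, and assume (C1) and (C2). Then $\Omega=\operatorname{Fix}(R_TN)$ is nonempty, and (1.3) converges strongly to $u=P_\Omega(I-F+f)u$.*

*(ii) Suppose $k>k_*$, and let $H\neq\{0\}$ have even or infinite dimension. Put $B=\partial\delta_{\mathbb B}$. There are an $L$-Lipschitzian $k$-strict pseudocontraction $T$, a point $\bar x$ and a number $\Lambda_0>1$ with the following property. For every $\Psi:\mathbb B\to\mathbb B$ with Lipschitz constant less than $\Lambda_0$, there is an $\alpha$-inverse strongly monotone $A$, for some $\alpha>\lambda/2$, such that*

$$R_TN(\bar x+\xi)=\bar x+\Psi(P\xi)\quad\text{for all }\xi\in H. \tag{3.1}$$

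*Each of the two problems in (1.1) has exactly one solution.*

In (ii) one may take $\Psi=(1-t)I+t\Phi$, where $\Phi:\mathbb B\to\mathbb B$ is any Lipschitzian mapping and $t>0$ is small.

*Proof* (i) The computation is the criterion of [7] for the step (1.2). Take two points $z,z'$, and put $w=z-\zeta Gz$ and $w'=z'-\zeta Gz'$. Let $v=z-z'$, $g=Gz-Gz'$ and $h=Gw-Gw'$. Then $w-w'=v-\zeta g$ and $R_Tz-R_Tz'=v-\mu(\zeta g+h)$. Expanding the square gives

$$\begin{aligned}\|v-\mu(\zeta g+h)\|^2={}&\|v\|^2-\mu Q_k(g,h)-\mu\zeta\big[2\langle g,v\rangle-(1-k)\|g\|^2\big]\\&-\mu\big[2\langle h,v-\zeta g\rangle-(1-k)\|h\|^2\big],\end{aligned} \tag{3.2}$$

where

$$Q_k(g,h)=\zeta(1-\mu\zeta-k)\|g\|^2+2\zeta\nu\langle g,h\rangle+(\nu-k)\|h\|^2.$$

Both brackets are nonnegative by (2.1). The matrix of $Q_k$ has determinant $\zeta\pi(k)$, so it is positive semidefinite for $k\le k_*$. Thus $R_TN$ is nonexpansive with bounded range, and Lemma 2.5 applies.

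(ii) Give $H$ a complex structure. Choose $k'$ with $k_*<k'<\min\{k,\nu\}$. Then $Q_{k'}$ is indefinite, so $Q_{k'}(a_1,a_2)<0$ for some nonzero reals $a_1,a_2$. For $t>0$, define $\gamma_j,t_j\in\mathbb C$ by

$$\frac1{\gamma_j}=\frac{1-k'}2+\frac1{ita_j},\qquad t_j=1-\gamma_j\qquad(j=1,2).$$

Then $2\operatorname{Re}\gamma_j=(1-k')|\gamma_j|^2$ and $\gamma_j=ita_j+O(t^2)$. Put

$$\Lambda=\nu+\mu t_2(1-\zeta+\zeta t_1).$$

Apply the identity (3.2) in $\mathbb C$ with $k'$ in place of $k$, taking $v=1$, $g=\gamma_1$ and $h=\gamma_2(1-\zeta\gamma_1)$. Both brackets vanish, and so

$$|\Lambda|^2=1-\mu t^2Q_{k'}(a_1,a_2)+O(t^3).$$

Fix $t$ so small that $\Lambda_0:=|\Lambda|>1$ and $|t_j|<L$. We also have

$$|k+(1-k)t_j|^2=1-(1-k)(k-k')|\gamma_j|^2<1.$$

Take $\psi$ from Lemma 2.4 with $\ell=1$, and set

$$Tx=c+t_2x+\psi(\|x\|)(t_1-t_2)x.$$

By that lemma, $Tx-Ty$ differs by at most $\eta|t_1-t_2|\|x-y\|$ from $t'(x-y)$, for some $t'$ on the segment $[t_1,t_2]$. Hence, for small $\eta$, the mapping $T$ is $L$-Lipschitzian and $kI+(1-k)T$ is a contraction.

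Choose $c\in H$ with $\zeta\|c\|\ge L+e^{1/\eta}$. For $z\in\mathbb B$ we have $Tz=c+t_1z$. The point $w=(1-\zeta)z+\zeta Tz$ has norm at least $e^{1/\eta}$, so $Tw=c+t_2w$. Therefore

$$R_Tz=\bar x+\Lambda z\quad(z\in\mathbb B),\qquad\bar x=\mu(1+\zeta t_2)c.$$

Given $\Psi$, the mapping $N_0x=\Lambda^{-1}\Psi(P(x-\bar x))$ is a $q$-contraction into $\mathbb B$ for some $q<1$. Put $A=(I-N_0)/\lambda$. If $v=x-y$ and $g=\lambda(Ax-Ay)$, then $\|v-g\|\le q\|v\|$ and $\|g\|\le(1+q)\|v\|$. Hence

$$2\langle g,v\rangle\ge\|g\|^2+(1-q^2)\|v\|^2\ge\tfrac2{1+q}\|g\|^2.$$

So $A$ is inverse strongly monotone with $\alpha=\lambda/(1+q)>\lambda/2$. Finally, $N=PN_0=N_0$, which gives (3.1). Both $N$ and $kI+(1-k)T$ are contractions, so each problem has exactly one solution. □

**Corollary 3.2** *Let $k_*<k<1$, $L>1$ and $\lambda>0$, and assume (C1) and (C2). There are admissible data, with an $L$-Lipschitzian $k$-strict pseudocontraction $T$, of each of the following kinds.*

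*(a) $H=\mathbb R^2$, and (1.2)–(1.3) diverges from every starting point but one.*

*(b) $H=\ell^2$, and $\liminf\|x_{n+1}-x_n\|>0$ for every starting point and all admissible $F$ and $f$.*

*Proof* Use Theorem 3.1(ii) with $\Psi=(1-t)I+t\Phi$, and put $\xi_n=x_n-\bar x$.

(a) On $\mathbb C$, take $\Phi\xi=P((2+i)\xi)$, $F=I$ and $f\equiv\bar x$. Then $\Psi(P\xi)=m(\xi)\xi$, where $m$ has positive real and imaginary parts and equals $1+t+it$ near $0$. Thus

$$\xi_{n+1}=\big[\alpha_n+(1-\alpha_n)(1-\beta_n)m(\xi_n)\big]\xi_n.$$

If $\xi_0\ne0$, then no $\xi_n$ vanishes. A limit would be a fixed point of $\Psi P$, and hence would be $0$. But $|\xi_{n+1}|\ge|\xi_n|$ when $\xi_n$ is near $0$ and $n$ is large. So there is no limit.

(b) Take $\Phi$ from Lemma 2.2. Since $P$ is nonexpansive and fixes $\Psi(P\xi_n)$,

$$\|x_n-y_n\|=\|\xi_n-\Psi(P\xi_n)\|\ge t\|P\xi_n-\Phi(P\xi_n)\|,$$

which is bounded away from zero. The sequence $\{y_n\}$ is bounded, so $\|f(x_n)-Fy_n\|\le K(1+\|x_n-y_n\|)$. The claim now follows from

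$$x_{n+1}-x_n=(1-\alpha_n)\big[y_n-x_n+\beta_n(f(x_n)-Fy_n)\big].\qquad\square$$

For example, $1-\nu=\zeta=1/3$ gives $k_*=(7-\sqrt{13})/9\approx0.377$. The plain step $\nu I+(1-\nu)T$ is nonexpansive for all $k\le\nu=2/3$. So the inner evaluation, which makes Theorem 1.1 possible, lowers the threshold here.

We now allow a general step in place of (1.2).

**Definition 3.3** A *finite rule* computes a point $R_Tz$ from a mapping $T$ and a point $z$ of a Hilbert space as follows.

Having evaluated $T$ at $q_1,\dots,q_j$, where $j\ge0$, it forms an affine combination of $z,Tq_1,\dots,Tq_j$. It declares this point to be either the next evaluation point or the output $R_Tz$. The coefficients and the decision may depend in any way on the mutual distances of $z,Tq_1,\dots,Tq_j$ and on fixed constants, but on nothing else.

We require that, whenever $T$ is a contraction and $Tz\ne z$, the rule stops after finitely many evaluations and returns a point other than $z$.

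No continuity is assumed, and the number of evaluations need not be bounded. The Mann and Ishikawa steps are finite rules. So are the extragradient step for $I-T$ with backtracking, and the usual inner iterations for the resolvent of $I-T$ stopped by a relative error test.

The condition $R_Tz\ne z$ costs nothing. If it fails, take $A=B=0$, $F=I$ and $f\equiv x_0=z$. Then (1.3) stays at a point outside $\Gamma$, although $\Gamma\ne\emptyset$.

**Theorem 3.4** *Fix a finite rule, $L>1$, $0<\lambda<2\alpha$ and $\varepsilon\in(0,1)$. There exist*

- *a finite-dimensional Hilbert space $H$ and a subspace $M$ of codimension two,*
- *an $L$-Lipschitzian pseudocontraction $T$ on $H$,*
- *a linear $\alpha$-inverse strongly monotone $A$ and a maximal monotone $B$ with compact domain,*
- *a number $\varsigma>0$ and a circle $\Sigma\subset H$ of radius one,*

*with the following properties.*

*(i) The inclusion has the solution $0$, and $T$ has a fixed point of norm at most $\varepsilon$.*

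*(ii) Let $F=\varsigma I$ and $f=0$. Let $\alpha_n,\beta_n\in[0,1]$ be arbitrary with $\sum(1-\alpha_n)=\infty$, and let $\operatorname{dist}(x_0,M)\ge\varepsilon$. Then the sequence (1.3) is well defined and bounded, and its set of cluster points lies within Hausdorff distance $\varepsilon$ of $\Sigma$.*

*If the rule never uses more than $m$ evaluations, then $\dim H\le m+4$.*

We record one run of the rule on a contraction and tilt it isometrically into an extra plane. The rule cannot notice the tilt, and it is made to expand a very small circle. The operators $A$ and $B$ turn this expansion into a slow rotation and amplify it. Making each oracle answer independent of the earlier ones is an idea from lower complexity bounds [18]. Letting different stages see different linear mappings goes back to [7, 8].

*Proof* **Step 1. One run of the rule.** Let $T_0=(\varepsilon/4)\phi$, with $\phi$ from Lemma 2.3. Run the rule on $T_0$ from $z=0$. Let $q_1,\dots,q_m$ be the distinct evaluation points in order of first appearance, and let $y^*$ be the output.

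The vectors $p_j=T_0q_j$ form a basis of their span $E$, and

$$q_j\in\operatorname{span}\{p_i:i<j\}.$$

Since $T_00\ne0$, we have $0\ne y^*\in E$. Let $j_*$ be the largest index for which the coefficient of $p_j$ in $y^*$ is nonzero, and call that coefficient $c$.

**Step 2. The multiplier.** Choose a real $\kappa$ with $|\kappa|=\min\{1/2,L-1\}$ and $c\kappa>0$. For $\eta\in[0,1/2]$, put

$$t_j=1-\eta\quad(j\ne j_*),\qquad t_{j_*}=1-\eta+i\kappa.$$

By induction on $j$, there is a unique real-affine mapping $V:E\to\mathbb C$ with

$$V(0)=1,\qquad V(p_j)=t_jV(q_j)\quad(1\le j\le m). \tag{3.3}$$

The number $\Lambda=V(y^*)$ depends continuously on $\eta$. For $\eta=0$ we have $V=1$ on $\operatorname{span}\{p_j:j<j_*\}$, and hence $\Lambda=1+ic\kappa$.

Put $\chi=1-2(\alpha/\lambda)t^2-it$. For small $t>0$,

$$\operatorname{Re}(1-\chi)>(\alpha/\lambda)|1-\chi|^2, \tag{3.4}$$

and $\chi(1+ic\kappa)$ has real part greater than $1$ and positive imaginary part. Fix such a $t$. Then fix $\eta>0$ so small that

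$$\sigma:=\chi\Lambda=\sigma_1+i\sigma_2,\qquad\sigma_1>1,\quad\sigma_2>0. \tag{3.5}$$

**Step 3. The mapping $T$.** Choose $\ell>0$ with $2\ell e^{1/\eta}<\|q_j-q_{j_*}\|$ for all $j\ne j_*$, and take $\psi$ from Lemma 2.4. Let $V_0=V-1$, a real-linear mapping. For small $\tau>0$, define

$$U=(I-\tau^2V_0^*V_0)^{1/2}\quad\text{on }E.$$

Fix $\tau$ so small that $\|U^{-1}\|\le2$, $\tau|V(q_{j_*})|\le\ell$ and $\tau|\Lambda|\le\varepsilon/4$. The mapping $T_1=UP_ET_0U^{-1}$ is a $\frac12$-contraction of $E$. Its values have norm at most $\varepsilon/4$, and $T_1Uq_j=Up_j$.

On $H=E\oplus\mathbb C\oplus\mathbb C$, define

$$T(s,\xi,X)=\Big(T_1s,\ \big[1-\eta+i\kappa\,\psi\big(\|(s-Uq_{j_*},\xi)\|\big)\big]\xi,\ X\Big).$$

On $E\oplus\mathbb C$ this is a $(1-\eta)$-contraction plus $\kappa\Theta(\,\cdot-(Uq_{j_*},0))$, where $\Theta$ is formed from the skew operator $S(s,\xi)=(0,i\xi)$. By Lemma 2.4, its Lipschitz constant there is at most

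$$1-\eta+|\kappa|(1+\eta)\le L.$$

Its one-sided Lipschitz constant there is at most $1-\eta+|\kappa|\eta<1$. Hence $T$ is an $L$-Lipschitzian pseudocontraction on $H$. If $s_\circ$ is the fixed point of $T_1$, then $T$ fixes $(s_\circ,0,0)$, and $\|s_\circ\|\le\varepsilon/4$.

Now let $|\xi|=\tau$ and $X\in\mathbb C$. By the definition of $U$, the mapping

$$\iota(x)=(Ux,\ \xi V(x),\ X)$$

is an affine isometry of $E$ into $H$. In the formula for $T\iota(q_j)$, the cut-off equals $1$ if $j=j_*$ and $0$ otherwise. So (3.3) gives $T\iota(q_j)=\iota(p_j)$ for every $j$.

Run the rule on $T$ from $\iota(0)$. By induction it meets the same distances as in Step 1, makes the same decisions, and visits the images under $\iota$ of the same points. Consequently

$$R_T(0,\xi,X)=(Uy^*,\Lambda\xi,X)\qquad(|\xi|=\tau,\ X\in\mathbb C). \tag{3.6}$$

**Step 4. The operators $A$ and $B$.** For $\gamma\in(0,1)$ and $x=(s,\xi,X)$, define

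$$\lambda Ax=\big(0,\ (1-\chi)\xi,\ \gamma Y\big),\qquad Y=X-\frac{\chi\xi}{\tau|\sigma|}.$$

Since $2\langle Y,X\rangle\ge|Y|^2-|X-Y|^2$, we have

$$\langle\lambda Ax,x\rangle\ge\Big(\operatorname{Re}(1-\chi)-\frac{\gamma|\chi|^2}{2\tau^2|\sigma|^2}\Big)|\xi|^2+\frac\gamma2|Y|^2.$$

By (3.4), we can fix $\gamma$ so small that the right side is at least $(\alpha/\lambda)\|\lambda Ax\|^2$. Then $A$ is $\alpha$-inverse strongly monotone.

The last parameter is $d\in(0,\sigma_2)$, which will be taken small. Put

$$\omega=\sigma_2-d,\qquad\varsigma=\frac d{2\sigma_2},$$

and assume $(1-\varsigma)\sigma_1\ge1$. Let $D=\{0\}\times\{|\xi|\le\tau\}\times\{|X|\le1\}$, and define

$$B(s,\xi,X)=\partial\delta_D(s,\xi,X)+\lambda^{-1}(0,i\omega\xi,0).$$

This operator is maximal monotone with domain $D$, and $0\in(A+B)0$. This proves (i).

For $r\ge1$ and $|e|=1$, the vector $(r-1)\tau e$ is normal to the disc $\{|\xi|\le\tau\}$ at $\tau e$. Therefore

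$$J_\lambda^B\big(s,\ \tau(r+i\omega)e,\ X\big)=(0,\tau e,PX). \tag{3.7}$$

**Step 5. The small circle rotates.** Let $M=\{\xi=0\}$. Write $x_n=(s_n,\xi_n,X_n)$, and put

$$v_n=\chi\xi_n/\tau,\qquad h_n=1-\alpha_n,\qquad\theta_n=1-\varsigma\beta_n\in[1-\varsigma,1].$$

Then $x_{n+1}=\alpha_nx_n+h_n\theta_ny_n$. Since $|\xi_0|\ge\varepsilon\ge\tau|\Lambda|$, we have $|v_0|\ge|\sigma|\ge|1+i\omega|$.

Suppose that $|v_n|\ge|1+i\omega|$, and write $v_n=(r_n+i\omega)e_n$ with $r_n\ge1$ and $|e_n|=1$. By (3.6) and (3.7),

$$y_n=\Big(Uy^*,\ \tau\Lambda e_n,\ P\big((1-\gamma)X_n+\gamma v_n/|\sigma|\big)\Big). \tag{3.8}$$

Hence $v_{n+1}=g_ne_n$, where $g_n=\alpha_n(r_n+i\omega)+h_n\theta_n\sigma$. By the choice of $\varsigma$,

$$\operatorname{Re}g_n\ge\alpha_nr_n+h_n(1-\varsigma)\sigma_1\ge1,\qquad\frac{h_nd}2\le\operatorname{Im}g_n-\omega\le h_nd. \tag{3.9}$$

Thus $|v_{n+1}|\ge|1+i\omega|$ and $r_{n+1}\ge\operatorname{Re}g_n$. By induction, (3.8) and (3.9) hold for all $n$. In particular $\{y_n\}$, $\{x_n\}$ and $\{g_n\}$ are bounded.

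The numbers $g_n$ and $r_{n+1}+i\omega$ have the same modulus. So $e_{n+1}$ is obtained from $e_n$ by a rotation through the angle

$$\varphi_n=\int_\omega^{\operatorname{Im}g_n}\frac{du}{\sqrt{|g_n|^2-u^2}}.$$

By (3.9),

$$\frac{h_nd}{2|g_n|}\le\varphi_n\le h_nd. \tag{3.10}$$

Hence $\sum\varphi_n=\infty$: the points $e_n$ go around the unit circle infinitely often, in steps of size at most $d$.

**Step 6. The large circle follows.** Below, $K$ and $K'$ depend only on $\sigma$. Apply Lemma 2.1 to $|v_{n+1}|\le\alpha_n|v_n|+h_n|\sigma|$ and to the lower bound for $r_{n+1}$. This gives

$$(1-\varsigma)\sigma_1\le\liminf r_n\le\limsup r_n\le\sqrt{|\sigma|^2-\omega^2}\le\sigma_1+\sigma_2d.$$

It follows that $\limsup|v_n-\sigma e_n|\le Kd$.

Put $\hat e_n=\sigma e_n/|\sigma|$ and $\Delta_n=|X_n-\hat e_n|$. We have $P\hat e_n=\hat e_n$, and $|\hat e_{n+1}-\hat e_n|\le h_nd$ by (3.10). So (3.8) yields

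$$\Delta_{n+1}\le(1-\gamma h_n)\Delta_n+h_n\Big(\varsigma+d+\gamma\frac{|v_n-\sigma e_n|}{|\sigma|}\Big).$$

By Lemma 2.1, $\limsup\Delta_n\le K'd/\gamma$. The same lemma gives

$$\limsup\|s_n-Uy^*\|\le\varsigma\|y^*\|,\qquad\limsup|\xi_n|\le\tau|\Lambda|\le\varepsilon/4.$$

The quantities $\sigma$, $\gamma$ and $y^*$ were fixed before $d$. We may therefore choose $d\le\varepsilon/2$, independently of $x_0$ and of the control sequences, so that

$$\limsup\|x_n-(Uy^*,0,\hat e_n)\|\le\varepsilon/2.$$

Let $\Sigma=\{(Uy^*,0,X):|X|=1\}$. Every cluster point of $\{x_n\}$ lies within $\varepsilon/2$ of $\Sigma$. By Step 5 and compactness, every point of $\Sigma$ lies within $d+\varepsilon/2\le\varepsilon$ of a cluster point. This proves (ii), and $\dim H=m+4$. □

**Remark 3.5** Apply Theorem 3.4 to the step (1.2) under (C1)–(C3), so that $\dim H=6$. Let $x_\circ$ be the fixed point in (i). Replacing $T$ by $T(\,\cdot+x_\circ)-x_\circ$ changes its values by at most $(1+L)\varepsilon$, and it puts $0$ in $\Gamma$. After this change the iterates converge, by Theorem 1.1. Thus a uniformly small perturbation of $T$ can turn convergence into an oscillation of radius about one.

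Theorem 3.4 fails for $L=1$, by Theorem 3.1(i). It also fails if infinitely many evaluations are allowed, because the exact resolvent of $I-T$ is nonexpansive and Lemma 2.5 applies. We make no claim about rules that change with $n$.

It remains to see that the restriction to $z_n$ matters. Take $1-\nu=\zeta$ and replace the inner $Tz_n$ by $Tx_n$. The resulting step is a variant of the forward-backward-half forward method of Briceño-Arias and Davis [19], and the estimate below is modelled on theirs.

**Proposition 3.6** *Let $T$ be an $L$-Lipschitzian pseudocontraction and let $(A,B,F,f)$ be admissible. Assume (C1), (C2), $\zeta>0$ and*

$$2\zeta+\zeta^2L^2\le\frac{2\alpha-\lambda}{4\alpha-\lambda}.$$

*In (1.3), take*

$$y_n=(1-\zeta)z_n+\zeta T\big((1-\zeta)z_n+\zeta Tx_n\big).$$

*Then $\Omega=\operatorname{Fix}((1-\zeta)N+\zeta T)$ is nonempty, and it equals $\Gamma$ if $\Gamma\ne\emptyset$. The sequence $\{x_n\}$ converges strongly to $u=P_\Omega(I-F+f)u$.*

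*Proof* We have $\Omega=\operatorname{Fix}(SN)$ with $S=(I+\frac\zeta{1-\zeta}G)^{-1}$. The mapping $SN$ has bounded range and is a composition of averaged mappings. This gives both claims about $\Omega$ [12].

For $x\in H$, put $w=(1-\zeta)Nx+\zeta Tx$ and $Wx=(1-\zeta)Nx+\zeta Tw$. Let $r=x-w$ and $s=x-Wx$, so that $\|s-r\|\le\zeta L\|r\|$. For $p\in\Omega$, put

$$v=(I-N)x-(I-N)p,\qquad g=Gx-Gp,\qquad h=Gw-Gp.$$

Then $r=(1-\zeta)v+\zeta g$ and $s=(1-\zeta)v+\zeta r+\zeta h$. Since $G$ is monotone and $N$ is $\theta$-averaged,

$$\begin{aligned}\langle s,x-p\rangle&\ge\frac{1-\zeta^2}{2\theta}\|v\|^2+\zeta\langle h,r\rangle\\&=\frac{1-\zeta^2}{2\theta}\|v\|^2-(1-\zeta)\langle v,r\rangle+\langle s,r\rangle-\zeta\|r\|^2\\&\ge\langle s,r\rangle-\Big(\zeta+\frac\theta2\Big)\|r\|^2.\end{aligned}$$

Therefore

$$\|Wx-p\|^2\le\|x-p\|^2-(1-\theta-2\zeta-\zeta^2L^2)\|r\|^2\le\|x-p\|^2.$$

Moreover, $\|r\|\le\|s\|/(1-\zeta L)$, and $(1-\zeta)N+\zeta T$ is a continuous pseudocontraction. So the demiclosedness hypothesis of Lemma 2.5 holds as well, and that lemma completes the proof. □

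## References

1. Takahashi, S, Takahashi, W, Toyoda, M: Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. J. Optim. Theory Appl. **147**, 27-41 (2010)
2. Ishikawa, S: Fixed points by a new iteration method. Proc. Am. Math. Soc. **44**, 147-150 (1974)
3. Yao, Y, Agarwal, RP, Liou, YC: Iterative algorithms for quasi-variational inclusions and fixed point problems of pseudocontractions. Fixed Point Theory Appl. **2014**, Article ID 82 (2014)
4. Cheney, W, Goldstein, AA: Proximity maps for convex sets. Proc. Am. Math. Soc. **10**, 448-450 (1959)
5. Bauschke, HH, Combettes, PL, Reich, S: The asymptotic behavior of the composition of two resolvents. Nonlinear Anal. **60**, 283-301 (2005)
6. Combettes, PL: Systems of structured monotone inclusions: duality, algorithms, and applications. SIAM J. Optim. **23**, 2420-2447 (2013)
7. Dahlquist, G, Jeltsch, R: Generalized disks of contractivity for explicit and implicit Runge-Kutta methods. Technical report, Royal Institute of Technology, Stockholm (1979)
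8. Hundsdorfer, WH, Spijker, MN: A note on B-stability of Runge-Kutta methods. Numer. Math. **36**, 319-331 (1981)
9. Sanz-Serna, JM, Zygalakis, KC: Contractivity of Runge-Kutta methods for convex gradient systems. SIAM J. Numer. Anal. **58**, 2079-2092 (2020)
10. Gorbunov, E, Loizou, N, Gidel, G: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: Proceedings of AISTATS, PMLR **151** (2022)
11. Yoon, T, Loizou, N: On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182 (2026)
12. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
13. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
14. Lin, PK, Sternfeld, Y: Convex sets with the Lipschitz fixed point property are compact. Proc. Am. Math. Soc. **93**, 633-639 (1985)
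15. Schoenberg, IJ: Metric spaces and positive definite functions. Trans. Am. Math. Soc. **44**, 522-536 (1938)
16. John, F: Rotation and strain. Commun. Pure Appl. Math. **14**, 391-413 (1961)
17. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
18. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
19. Briceño-Arias, LM, Davis, D: Forward-backward-half forward algorithm for solving monotone inclusions. SIAM J. Optim. **28**, 2839-2871 (2018)
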